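\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\minE}{\underline{\mathcal{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{{\huge Few Particles Are Enough}\\[1ex]
\Large How Consensus Hopping Minimizes Multimodal Functions\\
with $\tO(\sqrt d)$ Particles and $\tO(d)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

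\begin{document}
\maketitle

\begin{abstract}
\noindent
Consensus hopping repeatedly moves to the Gibbs-weighted mean of $N$ Gaussian samples.
Riedl, Klock, Geldhauser and Fornasier used it to interpret consensus-based optimization as a perturbed gradient descent that can overcome energy barriers.
We prove that it does so efficiently in high dimension, with far fewer particles than variables.
The objectives we treat include every negative definite function with two-sided quadratic growth, and in particular all rotations and translations of the Rastrigin and Griewank functions.
With isotropic noise and $\tO(\sqrt d)$ particles, the scheme finds the global minimizer to accuracy $\varepsilon$ in $\tO(d\log(1/\varepsilon))$ evaluations.
The cost is polynomial in the barrier height, whereas for the annealed Langevin dynamics the barrier height enters the exponent of $d$.
Lower bounds show that the dependence of the theorem on $d$ is sharp up to logarithms.
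The proof replaces the mean-field limit by a coupling that identifies one hop with one Langevin step on a smoothed objective, with an error that depends on $d$ only logarithmically.
With covariance adaptation we also obtain polynomial complexity for nowhere differentiable and badly conditioned multimodal objectives.
\end{abstract}

\section{Introduction}

Particle-based heuristics such as consensus-based optimization (CBO)~\cite{pinnau,carrillo18} and evolution strategies~\cite{beyer} are used above all when an objective $\CE:\R^d\to\R$ has many local minima.
Their standard test is the Rastrigin function, which has exponentially many.
In experiments, populations of moderate size find its global minimizer~\cite{carrillo21,hansenkern}.
The general theory of CBO~\cite{fkr,fhkm} does not account for this.
It passes through a mean-field limit, and the number of particles it requires can be exponential in $d$.

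Riedl, Klock, Geldhauser and Fornasier~\cite{riedl} proposed to understand CBO as a stochastic relaxation of gradient descent (GD).
Their link between the two is the \emph{consensus hopping} (CH) scheme, which is CBO with a full drift step and a prescribed noise level.
The same scheme is used in robotics under the name MPPI~\cite{williams}.
They bound the norm of the perturbation that separates it from GD.
Such a bound does not say why this perturbation helps, how many particles it takes, or whether it does better than thermal noise.
We answer these three questions for a class of landscapes with deep local minima.

\paragraph{Contributions}
Theorem~\ref{thm:main} shows that $\tO(\sqrt d)$ particles and $\tO(d\log(1/\varepsilon))$ evaluations suffice for global minimization.
Up to logarithms, this is the price of a single finite-difference gradient.
The objective need not be separable in any coordinate system.
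We know of no earlier polynomial bound for an isotropic consensus method, or for an evolution strategy, on the Rastrigin function.

Theorem~\ref{thm:langevin} gives the mechanism.
When $N\ll d$, a hop is dominated by its sampling noise and is far from its mean-field limit.
We show that this noise is isotropic Gaussian up to a nearly dimension-free error.
Thus CH is a Langevin dynamics on a \emph{smoothed} objective.
The sampling width sets the amount of smoothing, and the number of particles lowers the temperature.
With about $\sqrt d$ particles the iterate is already in the right well when the barriers emerge from the smoothing.

Theorem~\ref{thm:cov} treats nonsmooth and ill-conditioned objectives by adapting the covariance.
Propositions~\ref{prop:lower} and~\ref{prop:annealing} give lower bounds for CH and for the annealed Langevin dynamics.

\paragraph{Organization}
We describe the objectives in Section~\ref{sec:class}, state the results in Section~\ref{sec:main}, and compare them with earlier work in Section~\ref{sec:earlier}.
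Sections~\ref{sec:proof} and~\ref{sec:cov} contain the proofs of the upper bounds, and Section~\ref{sec:lower} the lower bounds.
The classical results that we use are listed in Appendix~\ref{app}.

\paragraph{Notation}
The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.
The letter $Z$ stands for a standard Gaussian vector in $\R^d$, and $[t]=\max\{-1,\min\{t,1\}\}$.
Constants $C$, and those in $\CO(\cdot)$, are absolute and may change from line to line.
They never depend on the small constants $c_0,c_1$ below.
The symbol $\tO$ hides powers of the logarithmic quantity $\Lambda$ of Theorem~\ref{thm:main}.

\section{The class of objective functions}\label{sec:class}

We consider a convex bowl, overlaid with ripples of arbitrary directions and wavelengths, and a small unstructured error.

\begin{assumption}\label{asm}
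There are $x^*\in\R^d$, $\minE\in\R$, $\chi\ge1$ and $\delta\in[0,1/4]$ such that
\begin{equation}\label{eq:class}
\CE(x^*+x)=\minE+f(x)+\psi(x),\qquad
f(x)=f_0(x)+\int\big(1-\cos\ip{\xi}{x}\big)\,d\nu(\xi),
\end{equation}
where
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item\label{A1} $f_0\in\mathcal C^2(\R^d)$ is even, $f_0(0)=0$ and $\nabla^2f_0\succeq\Id$,
\item\label{A2} $\nu$ is a nonnegative Borel measure on $\R^d\setminus\{0\}$, and $\nabla^2f_0+\int\xi\xi^\top d\nu\preceq\chi\,\Id$,
\item\label{A3} $\psi$ is a Borel function with $|\psi(x)|\le\delta|x|^2/d$.
\end{enumerate}
\end{assumption}

The point $x^*$ is then the unique global minimizer.
The function $f$ is $\mathcal C^2$, with $\nabla f(0)=0$ and $-\chi\,\Id\preceq\nabla^2f\preceq\chi\,\Id$.
The lower bound $\Id$ in \ref{A1} only fixes the scale of $\CE$.
The error $\psi$ may be asymmetric and discontinuous.
The algorithm has no access to the decomposition~\eqref{eq:class}.

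The class has a natural description in terms of Gibbs weights.
A continuous real function $f$ with $f(0)=0$ is \emph{negative definite} if $e^{-\alpha f}$ is the Fourier transform of a probability measure for every $\alpha>0$.
By the L\'evy--Khintchine formula~\cite{bergforst}, these are the functions $f$ in~\eqref{eq:class} for which $f_0$ is a nonnegative quadratic form and $\int\min\{1,|\xi|^2\}\,d\nu<\infty$.
For such a function, \ref{A1} and \ref{A2} are equivalent to
\begin{equation}\label{eq:growth}
\tfrac12|x|^2\le f(x)\le\tfrac{\chi}{2}|x|^2 .
\end{equation}
Indeed, \ref{A1} follows by letting $x\to\infty$ along rays, and \ref{A2} by letting $x\to0$ and using Fatou's lemma.
The converse holds because $0\le1-\cos t\le t^2/2$.

The main example is the rotated Rastrigin function
\begin{equation}\label{eq:rastrigin}
f(x)=\tfrac12|x|^2+A\sum_{j=1}^d\big(1-\cos\ip{q_j}{x}\big),\qquad q_1,\dots,q_d\text{ orthonormal}.
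\end{equation}
It has $\chi=1+A$, barriers of height of order $A$, and at least $3^d$ local minima if $A\ge5$.
The usual benchmark is a rescaling of the case $A=20\pi^2$.
The Griewank function, a multiple of $\frac12|x|^2+2000\big(1-\prod_j\cos(x_j/\sqrt j)\big)$, has $\chi=2001$.
In both cases $\chi$ does not depend on $d$.
The $q_j$ in~\eqref{eq:rastrigin} may also be replaced by any number of vectors with $\sum_jq_jq_j^\top\preceq\Id$.

Some structure beyond the growth condition~\eqref{eq:growth} is needed.
For $|x^*|\le1$, the function $\min\{\frac\chi2|x-x^*|^2,1+|x|^2\}$ has this growth around $x^*$.
If $\chi$ is a large constant, it differs from $1+|x|^2$ only in a small ball, and finding that ball takes exponentially many evaluations.

\section{Consensus hopping and the main results}\label{sec:main}

Given $x_0\in\R^d$, widths $\sigma_k>0$ and weight parameters $\alpha_k>0$, the CH scheme with $N$ particles is
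\begin{equation}\label{eq:CH}
X_k^i=x_k+\sigma_kZ_k^i,\qquad
w_k^i=\frac{e^{-\alpha_k\CE(X_k^i)}}{\sum_{j=1}^Ne^{-\alpha_k\CE(X_k^j)}},\qquad
x_{k+1}=\sum_{i=1}^Nw_k^iX_k^i,
\end{equation}
where the $Z_k^i$ are independent standard Gaussian vectors.
We use the geometric schedule
\begin{equation}\label{eq:schedule}
\sigma_k=\sigma_0(1-h/4)^k,\qquad\alpha_k=h/\sigma_k^2,
\end{equation}
in which $h>0$ plays the role of a step size.

\begin{theorem}[CH converges globally with few particles (main result)]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
Let $\CE$ satisfy Assumption~\ref{asm}, and let $N\ge2$, $K\ge1$, $\vartheta\in(0,1)$ and $\Lambda\ge4\log(NK/\vartheta)$.
Suppose that
\begin{equation}\label{eq:params}
h\le\frac{c_0}{\chi^2\sqrt d\,\Lambda},\qquad
N\ge\frac{\Lambda^5}{c_0h},\qquad
\delta\le\frac{c_0}{\sqrt\Lambda},\qquad
\sigma_0\ge10\sqrt\Lambda\,|x_0-x^*| .
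\end{equation}
Then, with probability at least $1-\vartheta$, the iterates of \eqref{eq:CH}--\eqref{eq:schedule} satisfy
\begin{equation}\label{eq:tracking}
|x_k-x^*|\le\sqrt d\,\sigma_k\qquad\text{for all }k=0,\dots,K.
\end{equation}
\end{theorem}

To reach accuracy $\varepsilon$, let $D\ge\max\{|x_0-x^*|,3\varepsilon\}$ and let $\Lambda$ be a large absolute multiple of $\log\big(2\chi d\log(D/\varepsilon)/\vartheta\big)$.
Take the largest $h$ and the smallest $N$ allowed by~\eqref{eq:params}, and put $\sigma_0=10\sqrt\Lambda D$ and $K=\lceil4h^{-1}\log(\sqrt d\,\sigma_0/\varepsilon)\rceil$.
Then \eqref{eq:tracking} gives $|x_K-x^*|\le\varepsilon$ with
\[
N=\tO\big(\chi^2\sqrt d\big)\ \text{ particles}\qquad\text{and}\qquad
NK=\tO\big(\chi^4d\log(D/\varepsilon)\big)\ \text{ evaluations}.
\]
Proposition~\ref{prop:lower} shows that, up to logarithms, \eqref{eq:tracking} requires $\sqrt d$ particles.
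It also shows that a scheme of this type with $N\le d/16$ needs order $d\log(1/\varepsilon)$ evaluations, whatever its weights.

The proof rests on the following description of a single hop, which assumes no regularity.
For a Borel function $\ell:\R^d\to[-1,1]$, let $W=e^{\ell(Z)}/\E e^{\ell(Z)}$ and
\begin{equation}\label{eq:coeff}
b=\E[WZ],\qquad\mu=\|W\|_2,\qquad v=\Big\|\frac{W^2-\mu^2}{2\mu}-\mu(W-1)\Big\|_2 .
\end{equation}
Note that $e^{-2}\le W\le e^2$, and that $|\E[YZ]|\le\|Y\|_2$ for every real random variable $Y$.
Hence $b$, $\mu$ and $v$ are bounded by $C$, and they are $C$-Lipschitz functions of $\ell(Z)\in L^2$.

\begin{theorem}[A hop is a Langevin step]\label{thm:langevin}
Let $\ell:\R^d\to[-1,1]$ be Borel, $N\ge\sqrt d$ and $\Lambda\ge\log(eNd)$.
On a common probability space there exist independent standard Gaussian vectors $Z^1,\dots,Z^N$, a standard Gaussian vector $(\gamma,G)\in\R\times\R^d$, and a centered random vector $M$ with $|M|\le C\Lambda^{3/2}/\sqrt N$, such that
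\begin{equation}\label{eq:langevin}
\frac{\sum_ie^{\ell(Z^i)}Z^i}{\sum_ie^{\ell(Z^i)}}
=b+\frac1{\sqrt N}\Big(\mu+\frac{v\gamma}{\sqrt N}\Big)G+M+r,
\end{equation}
where $|r|\le C\Lambda^{3/2}/N$ with probability at least $1-Ce^{-\Lambda}$.
\end{theorem}

If $\ell(z)$ equals $-\alpha\CE(x+\sigma z)$ up to a constant, then
\[
\sigma b=-\alpha\sigma^2\,\nabla\CE_{\alpha,\sigma}(x),\qquad
\CE_{\alpha,\sigma}(x)=-\alpha^{-1}\log\E\,e^{-\alpha\CE(x+\sigma Z)} .
\]
This formula for the mean-field drift is well known; see, e.g.,~\cite{chaudhari}.
The new content of Theorem~\ref{thm:langevin} is the description of the noise.
For $N\ll d$ the Gaussian term has norm of order $\sqrt{d/N}$ and is much longer than the drift.
The whole vector $M$ is, up to logarithms, no larger than \emph{one coordinate} of that term.

To handle nonsmooth and ill-conditioned objectives we let the covariance hop as well.
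With $w_k^i$ as in~\eqref{eq:CH}, let
\begin{equation}\label{eq:CBS}
X_k^i=x_k+\Sigma_k^{1/2}Z_k^i,\quad
x_{k+1}=\sum_iw_k^iX_k^i,\quad
\Sigma_{k+1}=\sum_iw_k^i(X_k^i-x_{k+1})(X_k^i-x_{k+1})^\top .
\end{equation}
This is the memoryless optimization mode of consensus-based sampling~\cite{cbs}.

\begin{theorem}[Covariance adaptation]\label{thm:cov}
There is an absolute constant $C_1$ with the following property.
Let $\CE(x^*+x)=\minE+f(x)$, where $f$ is negative definite and
\[
|Qx|^p\le f(x)\le\chi|Qx|^p
\]
for some $p\in(0,2]$, $\chi\ge1$ and invertible matrix $Q$.
Put $\Gamma=16(12\chi)^{1/p}$ and $\eta=1/(8d\Gamma^4)$.
Run~\eqref{eq:CBS} with $\Sigma_0=\sigma_0^2\Id\succ0$ and $\alpha_k=\alpha_0(1+\eta)^k$.
Let $\vartheta\in(0,1)$ and suppose that
\[
K\ge\frac1\eta,\qquad N\ge\frac{C_1d^2K^4}{\vartheta},\qquad
\sigma_0\ge C_1\sqrt K\,|x_0-x^*|,\qquad
0<\alpha_0\le\frac{1}{2\chi(\sigma_0\|Q\|_F)^p}.
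\]
Then, with probability at least $1-\vartheta$, we have $\CE(x_k)-\minE\le2\chi/\alpha_k$ for all $k\le K$.
\end{theorem}

For fixed $p$ and $\vartheta$, accuracy $\varepsilon$ in the objective thus costs a number of evaluations polynomial in $d$, $\chi$ and $\log(2+\|Q\|_F|x_0-x^*|/\varepsilon)$.
The condition number of $Q$ does not appear.
The theorem applies to the Rastrigin function in arbitrary affine coordinates.
It also applies, with $\chi$ at most a $p$-dependent multiple of $d$, to the Weierstrass--Mandelbrot functions
$\sum_{j\le d}\sum_{n\in\mathbb Z}2^{-pn}\big(1-\cos(2^n\ip{q_j}{x})\big)$, where $0<p<2$ and $q_1,\dots,q_d$ is any basis.
These are nowhere differentiable for $p\le1$.

\section{Earlier convergence guarantees}\label{sec:earlier}

Global convergence of CBO is known under much weaker assumptions than ours~\cite{fkr}.
The same is now true for CH~\cite{fhkm,haug}.
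These results rely on the Laplace principle and on mean-field estimates, whose constants are in general subject to the curse of dimensionality~\cite[Section~1.3]{fhkm}.
Recent work avoids the curse by using anisotropic noise on objectives that are sums of functions of single coordinates~\cite{bonandin}, or that become such sums after a linear change of variables~\cite{fiedler}.
Theorem~\ref{thm:main} needs neither anisotropy nor separability.
The comparison with GD in~\cite{riedl} has an error term of the order of the step size, and it does not identify the law of the perturbation.

For evolution strategies, linear convergence has been proved on classes of unimodal functions~\cite{akimoto} and near local minima~\cite{gissler}.
For the Rastrigin function, Sch\"onenberger and Beyer~\cite{schoenenberger} used an approximate model to predict that a rank-based strategy needs a population of order $\sqrt d$, up to a logarithm.
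Theorem~\ref{thm:main} proves that this size suffices for Gibbs weights with a prescribed schedule.

Simulated annealing minimizes approximately convex functions in polynomial time~\cite{belloni}.
The deviations from convexity allowed there are of order $\varepsilon/d$.
They correspond to our term $\psi$, and not to the ripples.
Following the minimizers of successively less smoothed objectives is the classical idea of graduated optimization~\cite{mobahi,hazan}.
The guarantee in~\cite{hazan} assumes strong convexity on a Euclidean ball as large as the smoothing kernel.
For~\eqref{eq:rastrigin} in high dimension this fails, and our iterates leave the largest ball around $x^*$ on which convexity holds.
We use instead that the smoothed objective behaves like a convex function at \emph{typical} points.
Nonnegative Fourier coefficients play a related role in gradient ascent for lattice decoding~\cite{dadush}.

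\section{Consensus hopping is a Langevin dynamics on the smoothed objective}\label{sec:proof}

In this section we assume the hypotheses of Theorem~\ref{thm:main}, except in the proof of Theorem~\ref{thm:langevin}.
For small $c_0$ they imply
\begin{equation}\label{eq:conseq}
\chi\sqrt d\le1/h\le N,\qquad N\ge\Lambda^5/c_0,\qquad e^\Lambda\ge N^4\ge eNd .
\end{equation}

\textbf{Removing the scale.}
The function $\CE_k(y)=\sigma_k^{-2}\big(\CE(x^*+\sigma_ky)-\minE\big)$ satisfies Assumption~\ref{asm} with the same $\chi$ and $\delta$, with minimizer $0$ and minimum $0$.
We call such an objective \emph{normalized}.
With $u_k=(x_k-x^*)/\sigma_k$ and $\theta=1-h/4$, the scheme reads
\begin{equation}\label{eq:normalized}
u_{k+1}=\frac1\theta\Big(u_k+\sum_iw_k^iZ_k^i\Big),\qquad w_k^i\propto e^{-h\CE_k(u_k+Z_k^i)} .
\end{equation}
We must show that $|u_k|\le\sqrt d$ for $k\le K$.

\textbf{From Gibbs weights to Gaussian smoothing.}
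For a normalized objective $\CE=f+\psi$, define
\[
F(u)=\E f(u+Z),\qquad\ell_u(z)=\big[-h\big(\CE(u+z)-F(u)\big)\big].
\]
Let $b(u)$, $\mu(u)$, $v(u)$ be the quantities~\eqref{eq:coeff} for $\ell=\ell_u$.

\begin{lemma}[Drift and noise level]\label{lem:coeff}
There are functions $\mu^\circ,v^\circ:\R^d\to[0,C]$ with Lipschitz constant at most $Ch\chi$ such that, for $|u|\le\sqrt d$,
\begin{enumerate}[label=(\alph*)]
\item $\PP\big(h|\CE(u+Z)-F(u)|\ge1\big)\le e^{-4\Lambda}$,
\item $|b(u)+h\nabla F(u)|\le Cc_0h/\sqrt\Lambda$,
\item $|\mu(u)-\mu^\circ(u)|+|v(u)-v^\circ(u)|\le Ch$.
\end{enumerate}
\end{lemma}

\textbf{From Gaussian smoothing to a convex problem.}
Smoothing removes the short ripples.
A long ripple is convex as long as the projection of $u$ on its direction is small, even if $|u|$ is large.
Put $\rho=1/(2\sqrt{6\Lambda})$.

\begin{lemma}[Convexity at typical points]\label{lem:convex}
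There is an odd vector field $V$, the gradient of a $1$-strongly convex and $\chi$-smooth function, with the following property.
Let $0<s\le1/(12\Lambda)$, and let $y$ be a random vector with $\PP(|\ip{n}{y}|>t)\le2e^{-t^2/(2s^2)}$ for all unit vectors $n$ and all $t>0$.
Then, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:convex}
|\nabla F(u)-V(u)|\le1/N\qquad\text{for all $u$ with $|u-y|\le\rho$ and $|u|\le\sqrt d$.}
\end{equation}
\end{lemma}

\subsection{Proof of the main result, Theorem~\ref{thm:main}}

We construct a Langevin chain $y_k$ for the convex problem, which is small in every fixed direction.
We then show that $u_k$ stays within Euclidean distance $\rho$ of it.
An index $k$ on $F$, $V$, $b$, $\mu$, $v$, $\mu^\circ$, $v^\circ$ refers to the normalized objective $\CE_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The coupling.}
At step $k$, given the past, we draw $(Z_k^1,\dots,Z_k^N,\gamma_k,G_k,M_k)$ from the joint law that Theorem~\ref{thm:langevin} provides for the function $\ell_{u_k}$ of $\CE_k$.
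The theorem applies by~\eqref{eq:conseq}.
The set of pairs of a point $u_k$ and an admissible law is Borel, so by~\ref{F:select} the law can be selected measurably.
This construction does not change the law of $(u_k)$.
The conditional law of $(\gamma_k,G_k)$ does not depend on the past.
Hence these pairs are independent standard Gaussian vectors.

\textbf{The auxiliary chain.}
Let $T_k(u)=\theta^{-1}(u-hV_k(u))$.
This map is odd.
Since $h\chi\le1$, its Lipschitz constant is at most $(1-h)/\theta\le1-3h/4$.
Define $y_0=0$ and, recursively,
\begin{gather*}
\bar\mu_k=\E[\mu_k^\circ(y_k)\mid\gamma_0,\dots,\gamma_{k-1}],\qquad
\bar v_k=\E[v_k^\circ(y_k)\mid\gamma_0,\dots,\gamma_{k-1}],\\
y_{k+1}=T_k(y_k)+\tau_kG_k,\qquad
\tau_k=\frac{\bar\mu_k+\bar v_k[\gamma_k/\sqrt N]}{\theta\sqrt N}.
\end{gather*}
The numbers $\tau_k$ depend only on the sequence $\gamma=(\gamma_j)$, and $|\tau_k|\le C/\sqrt N$.
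For fixed $\gamma$, the vector $y_k$ is therefore an odd function of $(G_0,\dots,G_{k-1})$.
By the Cauchy--Schwarz inequality its Lipschitz constant is at most
\[
\frac C{\sqrt N}\Big(\sum_{j\ge0}(1-3h/4)^{2j}\Big)^{1/2}\le\frac C{\sqrt{Nh}}\le C\sqrt{c_0}\,\Lambda^{-5/2}=:s .
\]
We apply Gaussian concentration~\ref{F:gauss} conditionally on $\gamma$.
Since $y_k$ is conditionally centered, it satisfies the hypothesis of Lemma~\ref{lem:convex}, and $\E[\,|y_k|^2\mid\gamma]\le s^2d$.
Let $\mathcal A_k$ be the event that
\[
|y_k|\le\sqrt d/2,\qquad
|\mu_k^\circ(y_k)-\bar\mu_k|+|v_k^\circ(y_k)-\bar v_k|\le h\chi,
\]
and that \eqref{eq:convex} holds for $F_k$, $V_k$ and $y=y_k$.
This event is determined before step $k$.
Since $s\sqrt\Lambda\le C\sqrt{c_0}$, concentration and Lemma~\ref{lem:convex} give $\PP(\mathcal A_k^c)\le Ce^{-\Lambda}$.

\textbf{The error in one step.}
Let $\Delta_k=u_k-y_k$.
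By~\eqref{eq:params}, $|\Delta_0|\le\rho/2$.
Let $\kappa$ be the first $k\le K$ at which $\mathcal A_k$ fails or $|\Delta_k|>\rho$, with $\kappa=\infty$ if there is none.
For $k\le K$ with $k<\kappa$ we have $|u_k|\le\sqrt d$.
It is thus enough to show that $\PP(\kappa\le K)\le\vartheta$.

Let $\mathcal B_k$ be the event that the clipping in $\ell_{u_k}$ is inactive at all $Z_k^i$, that the bound on $r$ in~\eqref{eq:langevin} holds, and that $|\gamma_k|\le\sqrt N$ and $|G_k|\le3\sqrt{d\Lambda}$.
By Lemma~\ref{lem:coeff}(a), $\PP(\mathcal B_k^c\cap\{k<\kappa\})\le Ce^{-\Lambda}$.
On $\mathcal B_k\cap\{k<\kappa\}$, equations \eqref{eq:langevin} and \eqref{eq:normalized} give
\[
\Delta_{k+1}=a_k+\widetilde M_k+\widetilde r_k,
\]
where $a_k=T_k(u_k)-T_k(y_k)$, $\widetilde r_k=\theta^{-1}\big(r_k+b_k(u_k)+hV_k(u_k)\big)$, and
\[
\theta\widetilde M_k=M_k+\frac{\mu_k(u_k)-\bar\mu_k+(v_k(u_k)-\bar v_k)[\gamma_k/\sqrt N]}{\sqrt N}\,G_k\ind_{\{|G_k|\le3\sqrt{d\Lambda}\}} .
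\]
The vector $\widetilde M_k$ is centered given the past.
For $k<\kappa$, Lemma~\ref{lem:coeff} and the event $\mathcal A_k$ bound the numerator of the fraction by $Ch\chi\le C/\sqrt d$.
Hence $|\widetilde M_k|\le m$, where
\[
m^2=C\Lambda^3/N\le Cc_0h\Lambda^{-2}\le Cc_0h\rho^2/\Lambda .
\]
On $\mathcal B_k\cap\{k<\kappa\}$, Lemma~\ref{lem:coeff}(b) and~\eqref{eq:convex} give
\[
|\widetilde r_k|\le C\big(\Lambda^{3/2}/N+c_0h/\sqrt\Lambda+h/N\big)\le Cc_0h\rho .
\]
We also have $|a_k|\le(1-3h/4)|\Delta_k|$ and $(1+h/2)(1-3h/4)^2\le1-h/2$.
For small $c_0$, Young's inequality yields on the same event
\begin{align}
|\Delta_{k+1}|^2&\le(1+h/2)|a_k+\widetilde M_k|^2+(1+2/h)|\widetilde r_k|^2\notag\\
&\le(1-h/2)|\Delta_k|^2+(2+h)\ip{a_k}{\widetilde M_k}+h\rho^2/8 .\label{eq:recursion}
\end{align}

\textbf{Concluding step.}
For each $n\le K$, the sum
\[
S_n=\sum_{k<n}(1-h/2)^{n-1-k}(2+h)\ip{a_k}{\widetilde M_k}\ind_{\{k<\kappa\}}
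\]
consists of bounded martingale differences.
The squares of their bounds add up to at most $18\rho^2m^2/h\le Cc_0\rho^4/\Lambda$.
By~\ref{F:azuma}, $\PP(S_n>\rho^2/4)\le2e^{-\Lambda}$.

Outside an event of probability $CKe^{-\Lambda}\le\vartheta$, all $\mathcal A_k$ with $k\le K$ hold, all $\mathcal B_k$ with $k<\min\{\kappa,K\}$ hold, and $S_n\le\rho^2/4$ for all $n\le K$.
If in this case $\kappa=n\le K$, then iterating~\eqref{eq:recursion} gives
\[
|\Delta_n|^2\le|\Delta_0|^2+S_n+\rho^2/4\le3\rho^2/4 .
\]
This contradicts the definition of $\kappa$.
\end{proof}

\subsection{Technical details connecting CH with the Langevin dynamics}

\textbf{The noise is Gaussian.}
The weight of a particle reveals only logarithmically many bits about its position.
Moving the particle by a logarithmic distance therefore makes it independent of its weight.
This is an instance of the link between concentration and transport~\cite{talagrand,ledoux}.

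\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Let $\epsilon=e^{-10\Lambda}$.
Rounding $\ell$ towards zero to a multiple of $\epsilon$ changes $b$, $\mu$ and $v$ by $\CO(\epsilon)$.
It changes the left-hand side of~\eqref{eq:langevin} by $\CO(\epsilon\max_i|Z^i|)$.
With probability at least $1-Ce^{-\Lambda}$, the total effect on~\eqref{eq:langevin} is $\CO(1/N)$.
We may thus assume that $\ell$ takes at most $3/\epsilon$ values.

\textbf{Decoupling a particle from its weight.}
Let $t$ be a value with $\PP(\ell(Z)=t)\ge\epsilon^2$, and let $P_t$ be the law of $Z$ given $\ell(Z)=t$.
If a closed set $B$ has $P_t(B)>\epsilon$, then $\PP(Z\in B)\ge\epsilon^3$.
By~\ref{F:gauss}, its neighborhood $B^R$ of radius $R=13\sqrt\Lambda$ then has Gaussian measure at least $1-\epsilon$.
So $P_t(B)\le\PP(Z\in B^R)+\epsilon$ for every closed $B$.
By~\ref{F:strassen}, $P_t$ can be coupled with $\CN(0,\Id)$ so that the two vectors are within distance $R$ with probability at least $1-\epsilon$.
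The remaining values $t$ have total probability at most $3\epsilon$, and for them we use any coupling.

Mixing over $t$ and taking $N$ independent copies, we obtain pairs $(Z^i,G^i)$ of standard Gaussian vectors such that
\[
G^i\text{ is independent of }\ell(Z^i),\qquad\PP(|Z^i-G^i|>R)\le4\epsilon .
\]
Let $W_i=e^{\ell(Z^i)}/\E e^{\ell(Z)}$, $\overline W=\frac1N\sum_iW_i$ and $w_i=W_i/(N\overline W)$.
The family $(G^i)$ is independent of the family $(W_i)$.
Hence $G=|w|^{-1}\sum_iw_iG^i$ is standard Gaussian and independent of $(W_i)$.
Put $D^i=(Z^i-G^i)\ind_{\{|Z^i-G^i|\le R\}}$ and $S=\frac1N\sum_iW_iD^i$.
With probability at least $1-4N\epsilon$,
\begin{equation}\label{eq:split}
\sum_iw_iZ^i=|w|\,G+S/\overline W .
\end{equation}

\textbf{The drift.}
Since $\E[W_iG^i]=0$, the Cauchy--Schwarz inequality gives $|\E S-b|\le C\sqrt{d\epsilon}\le C/N$.
By~\ref{F:azuma}, with probability at least $1-C\epsilon$,
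\[
|\overline W-1|+\Big|\frac1N\sum_iW_i^2-\mu^2\Big|\le C\sqrt{\Lambda/N},\qquad|S-\E S|\le C\Lambda/\sqrt N .
\]
We have $\overline W\ge e^{-2}$ and $|b|\le C$.
On this event, therefore,
\[
S/\overline W=b+M_1+\CO(\Lambda^{3/2}/N),\qquad M_1=S-\E S-(\overline W-1)b,
\]
and $|M_1|\le C\Lambda/\sqrt N$.
The vector $M_1$ is centered.

\textbf{The noise level.}
On the same event, Taylor's formula gives
\[
\sqrt N\,|w|=\frac{\big(\frac1N\sum_iW_i^2\big)^{1/2}}{\overline W}
=\mu+\frac1N\sum_ig_i+\CO(\Lambda/N),\qquad
g_i=\frac{W_i^2-\mu^2}{2\mu}-\mu(W_i-1).
\]
The $g_i$ are independent, centered, bounded by $C$, and of variance $v^2$.
By~\ref{F:zaitsev} there is a standard Gaussian variable $\gamma$ with $|\sum_ig_i-v\sqrt N\gamma|\le C\Lambda$ with probability at least $1-C\epsilon$.
We construct $\gamma$ from $(W_i)$ and an independent uniform variable.
Then $G$ is independent of $((W_i),\gamma)$, and the vector
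\[
M_2=\Big(|w|-\frac1{\sqrt N}\Big(\mu+\frac{v\gamma}{\sqrt N}\Big)\Big)G
\]
is centered.
Since $N\ge\sqrt d$, with probability at least $1-C\epsilon$ we have
$|M_2|\le C\Lambda N^{-3/2}\sqrt{d\Lambda}\le C\Lambda^{3/2}/\sqrt N$.

By~\eqref{eq:split}, equation~\eqref{eq:langevin} and the bound on $r$ hold with $M'=M_1+M_2$ in place of $M$.
It remains to make this vector bounded.
The event $\mathcal H=\{|M'|\le C\Lambda^{3/2}/\sqrt N\}$ has probability at least $1-C\epsilon$, and $\E|M'|^2\le C(\Lambda+d)$.
Since $M'$ is centered, $|\E[M'\ind_{\mathcal H}]|\le C\sqrt{(\Lambda+d)\epsilon}\le C/N$.
So $M=M'\ind_{\mathcal H}-\E[M'\ind_{\mathcal H}]$ has the required properties.
\end{proof}

\textbf{The drift is a smoothed gradient.}

\begin{proof}[Proof of Lemma~\ref{lem:coeff}]
Define $\ell_u^\circ(z)=[-h(f(u+z)-F(u))]$, and let $W_u^\circ$, $b^\circ(u)$, $\mu^\circ(u)$, $v^\circ(u)$ be the corresponding quantities~\eqref{eq:coeff}.
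The function $z\mapsto f(u+z)-f(u'+z)$ has Lipschitz constant at most $\chi|u-u'|$.
The Poincar\'e inequality thus gives $\|\ell_u^\circ(Z)-\ell_{u'}^\circ(Z)\|_2\le h\chi|u-u'|$.
This proves the Lipschitz bound for $\mu^\circ$ and $v^\circ$.

Let $|u|\le\sqrt d$ and $q\ge2$.
From $|\nabla f(x)|\le\chi|x|$, \ref{F:gauss} and \ref{A3} we get
\begin{equation}\label{eq:moments}
\|f(u+Z)-F(u)\|_q\le Cq\chi\sqrt d,\qquad\|\psi(u+Z)\|_q\le Cq\delta .
\end{equation}
For $q=4\Lambda$, it follows that $h\|\CE(u+Z)-F(u)\|_q\le Cc_0\le1/e$.
Markov's inequality gives~(a), and the same bound holds with $f$ in place of $\CE$.
For $q=2$ we get $\|\ell_u(Z)-\ell_u^\circ(Z)\|_2\le Ch\delta$.
This proves~(c) and $|b(u)-b^\circ(u)|\le Ch\delta$.

Let $\mathcal I$ be the event that $h|f(u+Z)-F(u)|<1$.
Gaussian integration by parts gives $b^\circ(u)=-h\E[W_u^\circ\nabla f(u+Z)\ind_{\mathcal I}]$.
Since $\E W_u^\circ=1$, we obtain for each unit vector $n$
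\begin{align*}
h^{-1}\ip{n}{b^\circ(u)+h\nabla F(u)}
={}&-\operatorname{Cov}\big(W_u^\circ,\ip{n}{\nabla f(u+Z)}\big)\\
&+\E\big[W_u^\circ\ip{n}{\nabla f(u+Z)}\ind_{\mathcal I^c}\big].
\end{align*}
By~\eqref{eq:moments}, $\|W_u^\circ-1\|_2\le Ch\chi\sqrt d$.
By the Poincar\'e inequality, $\ip{n}{\nabla f(u+Z)}$ has variance at most $\chi^2$.
So the covariance is $\CO(h\chi^2\sqrt d)$.
The last term is $\CO(\chi\sqrt d\,e^{-2\Lambda})$, and $e^{-2\Lambda}\le h$ by~\eqref{eq:conseq}.
Altogether $|b(u)+h\nabla F(u)|\le Ch(h\chi^2\sqrt d+\delta)$, and (b) follows from~\eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $F_0(u)=\E f_0(u+Z)$.
By \ref{A2} we have $\int|\xi|^2d\nu\le\chi d$, so we may differentiate under the integral:
\[
\nabla F(u)=\nabla F_0(u)+\int\xi\,\sin\ip{\xi}{u}\,e^{-|\xi|^2/2}\,d\nu(\xi).
\]
Define $V$ by the same formula with $\sin[\ip{\xi}{u}]$ in place of $\sin\ip{\xi}{u}$.
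The function $t\mapsto\sin[t]$ is odd, nondecreasing and $1$-Lipschitz.
By \ref{A1} and \ref{A2}, $V$ is therefore odd and is the gradient of a $1$-strongly convex, $\chi$-smooth function.

We have $|\sin t-\sin[t]|\le|t|\ind_{\{|t|>1\}}$.
If $|\xi|^2\le6\Lambda$ and $|u-y|\le\rho$, then $|\ip{\xi}{u}|>1$ implies $|\ip{\xi}{y}|>1/2$.
Splitting the integral at $|\xi|^2=6\Lambda$ gives
\[
|\nabla F(u)-V(u)|\le|u|\big(\chi d\,e^{-3\Lambda}+J(y)\big),\qquad
J(y)=\int_{|\xi|^2\le6\Lambda}|\xi|^2\ind_{\{|\ip{\xi}{y}|>1/2\}}\,d\nu(\xi).
\]
For $|\xi|^2\le6\Lambda$, we have $\PP(|\ip{\xi}{y}|>1/2)\le2e^{-1/(48\Lambda s^2)}\le2e^{-3\Lambda}$.
Hence $\E J(y)\le2\chi d\,e^{-3\Lambda}$, and $J(y)\le\chi d\,e^{-2\Lambda}$ with probability at least $1-2e^{-\Lambda}$.
For $|u|\le\sqrt d$ the error is then at most $2\chi d^{3/2}e^{-2\Lambda}$.
By~\eqref{eq:conseq} this is at most $1/N$.
\end{proof}

\section{Covariance adaptation handles nonsmooth and ill-conditioned objectives}\label{sec:cov}

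For a negative definite objective, Gibbs reweighting can only shrink a Gaussian centered at $x^*$.
We show that this keeps the mean close to $x^*$ in the metric of the current covariance.
We also show that the covariance shrinks fast enough to keep up with $\alpha_k$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Assume $x^*=0$ and $\minE=0$.
Let $\varrho=\sqrt{c_1/K}$, where $c_1$ is a small absolute constant, and choose $C_1$ large in terms of $c_1$.
Put
\[
u_k=\Sigma_k^{-1/2}x_k,\qquad z_k=\E\exp\big(-\alpha_kf(\Sigma_k^{1/2}Z)\big).
\]
The hypotheses give $|u_0|\le\varrho/2$ and $z_0\ge1-\alpha_0\E f(\sigma_0Z)\ge1/2$.
We prove the following claim.
If $\Sigma_k\succ0$, $|u_k|\le\varrho$ and $z_k\ge1/2$, then with conditional probability at least $1-\vartheta/K$,
\begin{equation}\label{eq:claim}
\Sigma_{k+1}\succ0,\qquad|u_{k+1}|\le|u_k|+C\varrho^3,\qquad z_{k+1}\ge1/2 .
\end{equation}
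Since $CK\varrho^3\le\varrho/2$, it follows that $|u_k|\le\varrho$ and $z_k\ge1/2$ for all $k\le K$, with probability at least $1-\vartheta$.

The law of the scheme and the class of objectives are invariant under linear changes of variables.
We may therefore assume $\Sigma_k=\Id$, after changing $f$ and $Q$ accordingly.
Write $u,z,\alpha$ for $u_k,z_k,\alpha_k$, and let $\varphi=e^{-\alpha f}$ and $L=\|Q\|_F$.
If $\lambda_j$ are the eigenvalues of $Q^\top Q$, then for $t>0$
\begin{equation}\label{eq:smallball}
\PP(|QZ|\le tL)\le e^{1/2}\,\E e^{-|QZ|^2/(2t^2L^2)}
=e^{1/2}\prod_j\Big(1+\frac{\lambda_j}{t^2L^2}\Big)^{-1/2}\le2t .
\end{equation}

\textbf{Reweighting shrinks the covariance.}
Let $\pi$ be the probability measure with density $\varphi/z\le2$ with respect to $\CN(0,\Id)$.
It is symmetric.
Its one-dimensional marginals have Lebesgue density at most $1$, so its covariance $S$ satisfies $S\succeq\Id/12$.
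By negative definiteness, $\varphi(x)=\int\cos\ip{\xi}{x}\,d\omega(\xi)$ for a probability measure $\omega$.
Let $\widehat\pi$ be the probability measure $z^{-1}e^{-|\xi|^2/2}d\omega(\xi)$.
From $\E[(\Id-ZZ^\top)\cos\ip{\xi}{Z}]=\xi\xi^\top e^{-|\xi|^2/2}$ we get
\[
H:=\Id-S=\int\xi\xi^\top d\widehat\pi(\xi)\succeq0 .
\]

\textbf{The mean.}
Reweighting $\CN(u,\Id)$ by $\varphi$ gives the probability measure proportional to $e^{\ip{u}{x}}d\pi(x)$.
For a unit vector $n$, the symmetry of $\pi$ and the bound on its density give
\begin{gather*}
\int e^{\ip{u}{x}}d\pi=1+\CO(\varrho^2),\qquad
\int\ip{n}{x}e^{\ip{u}{x}}d\pi=\ip{n}{Su}+\CO(\varrho^3),\\
\int\ip{n}{x}^2e^{\ip{u}{x}}d\pi=\ip{n}{Sn}+\CO(\varrho^2).
\end{gather*}
Let $X\sim\CN(u,\Id)$.
Then $\E\varphi(X)\ge ze^{-|u|^2/2}\ge1/4$.
By Chebyshev's inequality, the sample averages of $\varphi(X)$, $\varphi(X)X$ and $\varphi(X)XX^\top$ are within $\varrho^3$ of their means, except with probability $Cd^2/(N\varrho^6)\le\vartheta/K$.
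Outside this exceptional event,
\[
x_{k+1}=Su+\CO(\varrho^3),\qquad\Sigma_{k+1}=S+\CO(\varrho^2)
\]
in the Euclidean norm and the operator norm, respectively.
Since $\Id/12\preceq S\preceq\Id$, we conclude that $\Sigma_{k+1}\succ0$ and
\[
|u_{k+1}|\le(1+C\varrho^2)\big(|S^{1/2}u|+C\varrho^3\big)\le|u|+C\varrho^3 .
\]

\textbf{The weights do not degenerate.}
Let $z(\Sigma)=\E\varphi(\Sigma^{1/2}Z)$.
Write $\KL(\Sigma\|\Sigma')$ for the relative entropy of $\CN(0,\Sigma)$ with respect to $\CN(0,\Sigma')$.
By Jensen's inequality,
\begin{align}
\log\frac{z(\Sigma_{k+1})}{z}
&\ge\int\log\frac{d\CN(0,\Sigma_{k+1})}{d\CN(0,\Id)}\,d\pi
=\KL(S\|\Id)-\KL(S\|\Sigma_{k+1})\notag\\
&\ge\tfrac14\|H\|_F^2-Cd\varrho^4\ge\tfrac14\|H\|_F^2-\eta .\label{eq:gain}
\end{align}
Here we used $-t-\log(1-t)\ge t^2/2$ on $[0,1)$ and $d\varrho^4\le c_1^2d\eta^2\le c_1^2\eta$.
Again by Jensen's inequality, $z_{k+1}\ge z(\Sigma_{k+1})^{1+\eta}$.
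If $z\ge3/4$, this gives $z_{k+1}\ge1/2$.

Now let $z<3/4$.
Then $\alpha\chi L^p\ge\alpha\E f(Z)\ge1/4$, and \eqref{eq:smallball} gives
\[
z(\Gamma^2\Id)\le\PP(|QZ|\le L/16)+e^{-\alpha(\Gamma L/16)^p}\le\tfrac18+e^{-3}\le\tfrac14 .
\]
It follows that
\[
\frac12\ge\frac{z(\Gamma^2\Id)}{z}=\int e^{-(\Gamma^2-1)|\xi|^2/2}\,d\widehat\pi(\xi)\ge e^{-\Gamma^2\tr H/2}.
\]
Thus $\tr H\ge\Gamma^{-2}$ and $\|H\|_F^2\ge1/(d\Gamma^4)=8\eta$.
By~\eqref{eq:gain}, $\log z_{k+1}\ge(1+\eta)(\eta-\log2)\ge-\log2$.
This proves~\eqref{eq:claim}.

\textbf{Concluding step.}
Suppose $z\ge1/2$ and $|u|\le\varrho\le1/6$.
Then $\PP(\alpha f(Z)\le2)\ge1/2-e^{-2}\ge1/3$, and \eqref{eq:smallball} gives $L\le6(2/\alpha)^{1/p}$.
Hence $f(u)\le\chi(L\varrho)^p\le2\chi/\alpha$.
\end{proof}

\section{Fewer particles and thermal noise do not give the same guarantee}\label{sec:lower}

The first bound holds for every objective and every rule for choosing the weights.
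It uses standard arguments from the theory of evolution strategies~\cite{beyer,jaegerskuepper}.

\begin{proposition}[Sharpness in the dimension]\label{prop:lower}
Let $N\le d/16$ and $0<\varepsilon<|x_0-x^*|$.
Let each $\sigma_k$ be determined by the past, and let $x_{k+1}$ be any convex combination of the points $x_k+\sigma_kZ_k^i$, $i\le N$.
Then
\begin{enumerate}[label=(\alph*)]
\item $\PP(|x_K-x^*|\le\varepsilon)\le NK\big/\big(d\log(|x_0-x^*|/\varepsilon)\big)$,
\item $\PP\big(|x_K-x^*|\le\varepsilon\text{ and \eqref{eq:tracking} holds}\big)\le2NKe^{-d/(128N^2)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The step lies in the span of the $Z_k^i$, which is a uniformly random $N$-dimensional subspace.
Hence $|x_{k+1}-x^*|^2\ge B_k|x_k-x^*|^2$, where $B_k$ has the law $\mathrm{Beta}(\frac{d-N}2,\frac N2)$.
We have $\E[-\log B_k]\le\E[1/B_k]-1=N/(d-N-2)\le2N/d$.
Now apply Markov's inequality to $-\sum_{k<K}\log B_k$.

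(b) Let $n$ be the direction of $x_k-x^*$.
By~\ref{F:singular}, except with conditional probability $e^{-d/32}+Ne^{-d/(128N^2)}$, every convex combination $\zeta$ of the $Z_k^i$ satisfies
\[
|\zeta|^2\ge\frac d{4N},\qquad\ip{n}{\zeta}\ge-\frac{\sqrt d}{8N}.
\]
If also $|x_k-x^*|\le\sqrt d\,\sigma_k$, then $|x_k+\sigma_k\zeta-x^*|\ge|x_k-x^*|$.
A union bound over $k<K$ finishes the proof.
\end{proof}

Part (b) says that with $N\ll\sqrt{d/\log(NK)}$ particles, progress requires a sampling width smaller than the root mean square error per coordinate.
On~\eqref{eq:rastrigin}, the smoothing is then lost before the right well is reached.
It does not exclude that a smaller population succeeds later by thermal activation.

The next bound, of classical Arrhenius type~\cite{holley}, quantifies the cost of thermal activation for the annealed Langevin dynamics, with which CH is compared in~\cite{riedl}.

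\begin{proposition}[Annealing is slow]\label{prop:annealing}
Let $f$ be the Rastrigin function~\eqref{eq:rastrigin} with $A\ge100$.
Let $dX_t=-\nabla f(X_t)\,dt+\sqrt{2/\beta_t}\,dB_t$, where $\beta$ is any deterministic nondecreasing $\mathcal C^1$ schedule with $0<\beta_0\le2$.
Let $X_0$ have density proportional to $e^{-\beta_0f}$.
Then, for every $a\ge1$ and $t\le e^{aA/2}$,
\[
\PP\Big(\max_j|\ip{q_j}{X_t}|\le3\pi/2\Big)\le\exp\Big(-\tfrac16\,d\,e^{-42a}\sqrt{\beta_0/A}\Big).
\]
\end{proposition}

Fix $\beta_0$ and take $a=\frac1{84}\log d$ with $d$ large.
For $A=o(d)$, the dynamics then needs time $d^{\Omega(A)}$ to be in the global well with constant probability.
If $A$ grows like $\log d$, this time is superpolynomial, while CH still needs only $\tO(d)$ evaluations.

\begin{proof}
The coordinates $\ip{q_j}{X_t}$ are independent diffusions in the potential $g(x)=x^2/2+A(1-\cos x)$.
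Let $p_s$ be their density at time $s$, and let $I=\int e^{-\beta_0g}\le\sqrt{2\pi/\beta_0}$.
Since $g\ge0$ and $\beta$ is nondecreasing, $e^{-\beta_sg}/I$ is a subsolution of the Fokker--Planck equation.
Hence $p_s\ge e^{-\beta_sg}/I$.

Let $t_1=\min\{t,\inf\{s:\beta_s\ge2a\}\}$.
On $J=[2\pi-A^{-1/2},2\pi]$ we have $g\le21$.
So a given coordinate lies in $J$ at time $t_1$ with probability at least $e^{-42a}\sqrt{\beta_0/(2\pi A)}$.

For $s\in(t_1,t]$ we have $\beta_s\ge2a$, and the generator $\mathcal L_s$ satisfies
\[
\mathcal L_se^{ag}\le\tfrac12e^{ag}\big(1+A-a\,g'^2\big).
\]
On $J'=(3\pi/2,5\pi/2)$ the right-hand side is positive only if $A|\sin x|\le\sqrt{1+A}+8$.
As $1-\cos x\le\sin^2x$ on $J'$, this forces $g\le35$.
Thus $\mathcal L_se^{ag}\le Ae^{35a}$ on $J'$, while $g\ge A$ at its endpoints.
By Dynkin's formula, a path that is in $J$ at time $t_1$ leaves $J'$ by time $t$ with probability at most $(e^{21a}+Ate^{35a})e^{-aA}\le1/2$.
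Each coordinate therefore exceeds $3\pi/2$ at time $t$ with probability at least $\frac16e^{-42a}\sqrt{\beta_0/A}$.
The claim follows by independence.
\end{proof}

\section{Conclusions}

Consensus hopping is a noisy gradient descent, as suggested in~\cite{riedl}, and we have identified both the gradient and the noise.
The gradient belongs to a smoothed objective, and the noise is Gaussian with a variance inversely proportional to the number of particles.
This lets the scheme lower the barriers and the temperature at the same time.
On the landscapes studied here, about $\sqrt d$ particles are enough to turn this into global convergence at nearly linear cost.

The results have limits.
Up to the error $\psi$, our objectives are even about their minimizer, and the proofs use this.
A method designed for this class could exploit the symmetry directly; our theorems concern generic schemes that are not told about it.
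We have not optimized the powers of $\chi$ and $\Lambda$, so the bound on $N$ falls below $d$ only in very high dimension.
It remains open whether Theorem~\ref{thm:main} extends to the multiplicative noise of the original CBO dynamics, and to rank-based weights with self-adapted widths.

\appendix
\section{Classical facts}\label{app}

We write $B^R$ for the closed $R$-neighborhood of a set $B$.

\begin{enumerate}[label=(F\arabic*),leftmargin=35pt]
\item\label{F:gauss} \emph{Gaussian concentration}~\cite{ledoux,pisier}.
The following hold in every dimension.
If $\phi$ is $s$-Lipschitz, then $\PP(|\phi(Z)-\E\phi(Z)|>t)\le2e^{-t^2/(2s^2)}$.
If $a,t\ge0$ and $\PP(Z\in B)\ge e^{-a^2/2}$, then $\PP(Z\in B^{a+t})\ge1-e^{-t^2/2}$.
For locally Lipschitz $\phi$ and $q\ge2$, we have $\|\phi(Z)-\E\phi(Z)\|_q\le C\sqrt q\,\big\||\nabla\phi(Z)|\big\|_q$.
For $q=2$ the factor $C\sqrt q$ can be replaced by $1$ (the Poincar\'e inequality).

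\item\label{F:azuma} \emph{The Azuma--Hoeffding inequality in Hilbert space}~\cite{pinelis}.
If $Y_i$ are martingale differences in a Euclidean space and $|Y_i|\le m_i$ for constants $m_i$, then $\PP(|\sum_iY_i|>t)\le2\exp\big(-t^2/(2\sum_im_i^2)\big)$.

\item\label{F:strassen} \emph{Strassen's theorem}~\cite{strassen}.
Let $P,P'$ be probability measures on $\R^d$ with $P(B)\le P'(B^R)+\epsilon$ for all closed $B$.
Then there is a coupling $(Y,Y')$ of $P$ and $P'$ with $\PP(|Y-Y'|>R)\le\epsilon$.

\item\label{F:zaitsev} \emph{Gaussian approximation of sums} (\cite{zaitsev}, combined with~\ref{F:strassen}).
Let $g_i$ be finitely many independent centered real random variables with $|g_i|\le m$, and let $t>0$.
Then $\sum_ig_i$ can be coupled with a centered Gaussian variable $Y$ of the same variance so that $\PP(|\sum_ig_i-Y|>t)\le Ce^{-t/(Cm)}$.

\item\label{F:singular} \emph{The least singular value}~\cite{davidson}.
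For $N\le d$, the least singular value of a $d\times N$ matrix with independent standard Gaussian entries is at least $\sqrt d-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$.

\item\label{F:select} \emph{The Jankov--von Neumann theorem}~\cite{kechris}.
A Borel subset of a product of two Polish spaces whose vertical sections are all nonempty contains the graph of a universally measurable map.
\end{enumerate}

\end{document}
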